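# A $k$-th Root Law for Transmission Risk in Markovian Service Facilities with $k$ Zones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far disease transmission in a congested facility can be reduced by dividing it into $k$ mutually isolated zones. The facility is an M/M/1 queue with load $\rho$, and risk is the expected number $R_0^{\mathsf{sys}}$ of customers infected during one infectious visit. The operator chooses the service order and may place and move customers freely, but does not know future arrivals, service requirements, or who is infectious. For exponential transmission thresholds we find the minimum risk for every $k$, load, and transmission rate, up to an additive error of $34k$. It is $2\Gamma(1+1/k)(k!\,L)^{1/k}$, where $2L$ is the risk of the undivided facility under preemptive last-come-first-served scheduling. For fixed $k$ and transmission rate, the minimum thus has order $(1-\rho)^{-1/k}$, whereas zoning alone or scheduling alone leaves it of order $(1-\rho)^{-1}$. An explicit policy attains the bound without moving or rejecting anyone. It preserves the mean sojourn time, at the price of a larger variance. For every fixed threshold distribution the exponent is the same, and order $\log^2(1/(1-\rho))$ zones are necessary and sufficient to keep the risk below a fixed target as $\rho\to1$.

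**Key words:** disease spread, service systems, sojourn time overlaps, scheduling, heavy traffic

## 1. Introduction

A facility that must serve all of its customers can limit transmission by separating them in space or by changing the order in which it serves them. This paper determines how much the two measures can achieve together.

We work in the framework of Kang et al. (2021). Their metric $R_0^{\mathsf{sys}}$ is the expected number of customers infected by one infectious customer during a visit. In the M/M/1 queue under first-come-first-served (FCFS) scheduling, it grows in heavy traffic like the mean occupancy $\nu=\rho/(1-\rho)$. Kang et al. observe that serving newcomers first can lower it, and they propose a model in which transmission is confined to zones. They evaluate interventions separately and do not seek the least achievable risk.

Each measure alone has a modest effect. For a fixed transmission rate, the best service order in an undivided facility gains only a constant factor, and $k$ zones under FCFS gain only a factor of order $k$. In both cases the risk remains linear in $\nu$.

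Together they change the exponent. Suppose that about $n$ customers are present and that there are two zones. Give the first zone $M$ seats, send an arrival to the second zone only when those seats are full, and always serve the first zone before the second. The occupancy of the first zone is nearly a symmetric random walk, so only about one arrival in $M$ overflows. An arrival therefore finds about $M/2+n/M$ customers in its zone, which is $\sqrt{2n}$ for the best $M$. Further zones lead to higher roots. The main difficulty is to show that no policy does better, including policies that remember who has met whom and keep regrouping customers accordingly.

Our results concern the M/M/1 queue with isolated zones and unknown service requirements.

- For exponential transmission thresholds, the minimum risk is $2\Gamma(1+1/k)(k!\,L)^{1/k}+O(k)$, uniformly in all parameters. Here $2L$ is the single-zone risk under preemptive last-come-first-served (PLCFS) scheduling. The leading constant is thus sharp whenever $k=o(\log L)$ (Section 4).
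- In the same model, for large $L$ and $\log L<k\le\sqrt L$, the minimum has order $(\log L)^2/k$ (Section 5).
- For any fixed threshold distribution the same orders hold with $\nu$ in place of $L$. Hence $\Theta(\log^2\nu)$ zones are necessary and sufficient to meet a fixed risk target (Section 6.1).

Section 6.2 carries the $k$-th root law over to the non-preemptive M/M/$c$ queue with $c$ fixed.

## 2. Literature Review

Most queueing work on transmission inside a facility evaluates a given design. Perlman and Yechiali (2020) use the mean number of pairs of customers as a proxy for risk. Kang et al. (2021) account for the duration of each encounter through sojourn time overlaps. Palomo and Pender (2021, 2023) study the distributions of pairwise and maximal overlaps, and Ko et al. (2023) count overlapping customers in Erlang-A queues. Newman and Pender (2026) obtain infection probabilities and moments of the number infected in single-server FCFS queues with several infectious customers.

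A second stream compares designs. Hassin et al. (2023) consider service disciplines when customers are harmed by one another's presence, and Xu et al. (2023) consider queue management schemes that reduce overlaps. Ying and O'Clery (2020) simulate interventions in a supermarket made of zones. We know of no earlier work that optimizes placement and service order jointly, or that shows a fixed number of zones changing the heavy-traffic exponent of the risk.

The closest mathematical relative of our formula comes from data structures. The $k$-binomial transform of Bentley and Saxe (1980) keeps $n$ inserted items in $k$ components and rebuilds each item at most $(k!\,n)^{1/k}$ times. Mathieu et al. (2021) treat its optimality and its competitive versions. Our policy uses a similar hierarchy of sizes. Their cost arises from rebuilding a growing collection, whereas ours arises from the random fluctuations of a queue, and the proofs are different.

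We borrow several standard devices. Filling the first available space is familiar from storage allocation (Coffman et al. 1985). The exchange argument in Proposition 1 follows Vasicek (1977). The auxiliary Poisson process in Section 4.2 is an instance of the method of collective marks (Kleinrock 1975), and the graph parameters used there are analogous to those of Greene and Kleitman (1976).

## 3. Modeling Disease Transmission in a Zoned Service Facility

Customers arrive according to a Poisson process $A(t)$. We measure time in mean interarrival times, so the arrival rate is $1$. *Service epochs* form an independent Poisson process with rate $\mu=1/\rho>1$. The facility starts empty and has $k$ zones of unlimited capacity. Each customer present is in exactly one zone.

A *policy* decides where each customer is at each time and which customer, if any, departs at each service epoch. It may use the entire past and independent randomization. It cannot use the future of the two processes or any information about infection. This is the M/M/1 queue with arbitrary preemptive scheduling and unknown service requirements.

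The *overlap* $W_{ij}$ is the total time that customers $i$ and $j$ spend in the same zone. If one of them is infectious, the other is infected when the overlap reaches a random threshold $\theta$, which happens with probability $F(W_{ij})$. We allow any nondecreasing $F:[0,\infty)\to[0,1]$ with $F(0)=0$ and $F\not\equiv0$. Two cases are central:

- the *exponential model* $F(x)=1-e^{-\alpha x}$, which is the main model of Kang et al.;
- the *contact model* $F(x)=I\{x>0\}$, which counts every encounter and bounds all other models from above.

### 3.1. $R_0^{\mathsf{sys}}$ and the minimum risk

The risk of a policy is
$$
R_0^{\mathsf{sys}}=\liminf_{t\to\infty}\frac2t\,\mathbb E\sum_{i<j\le A(t)}F(W_{ij}).
$$
For a stationary system this is the metric of Kang et al. The factor 2 appears because either member of a pair may be the infectious one. The policies we construct regenerate when the facility empties, so for them the limit exists. We write $R_k^*$ for the infimum over all policies with $k$ zones.

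It suffices to consider non-idling policies, which remove a customer at every service epoch that finds one present. To see this, simulate a given policy and keep each real customer in its simulated zone. At a service epoch, remove the customer that the simulation removes if that customer is still present, and otherwise remove any customer. The real population is always a subset of the simulated one, so no overlap increases.

From now on all policies are non-idling. The number $N(t)$ of customers present is then the usual M/M/1 process. Its stationary version $N$ is geometric with mean $\nu=1/(\mu-1)$.

Let $B$ be an M/M/1 busy period, and define
$$
\kappa=\mathbb E F(B),\qquad L=\kappa\nu .
$$
With one zone and PLCFS, an arrival stays for a time distributed as $B$, and everyone it finds stays longer. The risk of that system is therefore $2L$.

In the contact model $\kappa=1$. In the exponential model $\beta=1-\kappa=\mathbb Ee^{-\alpha B}$ solves $(1-\beta)(\mu-\beta)=\alpha\beta$. Thus
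$$
\gamma:=\mu-\beta=\frac{\alpha\beta}{\kappa}=\kappa\Big(1+\frac1L\Big).\tag{1}
$$
When $L\ge1$, it follows that
$$
\mu\le2,\qquad \kappa\le\gamma\le2\kappa,\qquad \alpha\ge\kappa^2,\qquad\text{and}\quad\alpha\le4\kappa^2\ \text{ if }\kappa\le\tfrac12.\tag{2}
$$
For fixed $\alpha$ we have $\kappa\to(\sqrt{\alpha^2+4\alpha}-\alpha)/2>0$ as $\rho\to1$, so $L$ has the order of $\nu$.

### 3.2. Model implications: the limits of zoning alone

Let $T_i$ be the sojourn time of customer $i$. Let $\mathcal C(t)$ be the set of customers in busy periods completed by time $t$.

**Proposition 1.** *Let $F$ be concave and $\delta>0$, and put $\phi(x)=\inf_{\ell\ge1}\{F(x)(\ell-1)+\delta^2x/\ell\}$. Every policy satisfies*
$$
R_0^{\mathsf{sys}}+\delta^2k\ \ge\ \liminf_{t\to\infty}\frac1t\,\mathbb E\sum_{i\in\mathcal C(t)}\phi(T_i)\ \ge\ \mathbb E\phi(B).
$$

*Proof of Proposition 1.* Let $n_i(s)$ be the number of customers in the zone of $i$ at time $s$, including $i$. Let $\ell_i$ be its average over the sojourn of $i$, so that $\sum_{j\ne i}W_{ij}=T_i(\ell_i-1)$. Since $W_{ij}\le T_i$, concavity gives
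$$
\sum_{j\ne i}F(W_{ij})\ge F(T_i)(\ell_i-1).
$$
The sum of $1/n_i(s)$ over the customers present is the number of occupied zones. Jensen's inequality therefore gives $\sum_{i\in\mathcal C(t)}T_i/\ell_i\le kt$. Sum the first bound over $\mathcal C(t)$ and add $\delta^2$ times the second. This proves the first inequality.

The function $\phi$ is concave, being an infimum of concave functions. Suppose two customers have arrival and departure times $a_i<a_j<d_i<d_j$. Exchanging their departure times preserves $T_i+T_j$ and strictly increases $T_i^2+T_j^2$, so it cannot increase $\phi(T_i)+\phi(T_j)$. Within a busy period, finitely many exchanges lead to the only matching of arrivals to departures with no such pair, which is PLCFS. Its sojourn times are distributed as $B$, and the renewal-reward theorem gives the second inequality. $\square$

**Corollary 1.** *In the exponential model, consider a policy that regenerates when the facility empties, and let $T$ be its stationary sojourn time. If $\nu\ge1/\alpha$, then*
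$$
R_0^{\mathsf{sys}}+1\ \ge\ \frac{(\nu-1/\alpha)^3}{k\,\mathbb E[T^2]}.
$$
*The same bound holds for FCFS with any placement rule. For fixed $k$ and $\alpha$, the risk of FCFS is therefore at least $(1-o(1))\nu/(2k)$ as $\rho\to1$.*

*Proof of Corollary 1.* In both cases the middle term of Proposition 1 is $\mathbb E\phi(T)$. Put $Y=TF(T)$. Since $\phi(T)\ge2\delta\sqrt Y-1$, optimizing over $\delta$ gives $k(R_0^{\mathsf{sys}}+1)\ge(\mathbb E\sqrt Y)^2$. By Hölder's inequality this is at least $(\mathbb EY)^3/\mathbb E[Y^2]$. Now use $T-1/\alpha\le Y\le T$ and $\mathbb ET=\nu$. Under FCFS, $\mathbb E[T^2]=2\nu^2$. $\square$

## 4. Analytic Methodology and the $k$-th Root Law

Define
$$
H_k(L)=2\,\Gamma(1+1/k)\,(k!\,L)^{1/k}.
$$

**Theorem 1.** *In the exponential model with any $\alpha>0$, and in the contact model, for every $k\ge1$ and $\rho\in(0,1)$,*
$$
H_k(L)-34k\ \le\ R_k^*\ \le\ H_k(L)+12k .
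$$
*The cascade policy of Section 4.1 satisfies the upper bound.*

In particular, a single partition lowers the minimum from $2L+O(1)$ to $\sqrt{2\pi L}+O(1)$.

We prove the upper bound in Section 4.1 and the lower bound in Section 4.2. Both use the estimate
$$
\Big|\,\mathbb E(k!\,\kappa_0N)^{1/k}-\tfrac12H_k(\kappa_0\nu)\Big|\le k\qquad(0<\kappa_0\le1).\tag{3}
$$
To verify it, write $N=\lfloor X\rfloor$, where $X$ is exponential with mean $1/\log(1+1/\nu)\in[\nu,\nu+1]$. We have $\mathbb EX^{1/k}=\Gamma(1+1/k)(\mathbb EX)^{1/k}$. The estimate follows from the subadditivity of $x^{1/k}$ and the bounds $\Gamma(1+1/k)\le1$ and $(k!)^{1/k}\le k$.

### 4.1. Bounding $R_0^{\mathsf{sys}}$ for the cascade policy

Let $s_j$ be the total number of customers in zones $1,\dots,j$, and let $r_j(s)=(j!\,\kappa s)^{1/j}$. Call a state *admissible* if
$$
r_1(s_1)\le r_2(s_2)\le\dots\le r_k(s_k).
$$
The *cascade policy* has two rules and never moves a customer.

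1. Place each arrival in the lowest-numbered zone that leaves the state admissible.
2. Serve the lowest-numbered nonempty zone. Use PLCFS within zone 1 and FCFS within the other zones.

Zone $k$ is always available to an arrival, because placing it there raises only $s_k$. Departures also preserve admissibility. Indeed, admissibility says that $s_{j-1}\le m_j(s_j)$ for $j\ge2$, where
$$
m_j(s)=r_{j-1}^{-1}(r_j(s))=\frac{r_j(s)^{j-1}}{(j-1)!\,\kappa}
$$
is a constant multiple of $s^{1-1/j}$. If $s_{j-1}=0$, the constraint holds trivially after a departure. Otherwise $u=s_{j-1}$ and $s=s_j\ge u$ both fall by one, and $u-1\le(1-1/s)\,m_j(s)\le m_j(s-1)$.

**Proposition 2.** *For every $F$, $k$ and $\rho$, the cascade policy has $R_0^{\mathsf{sys}}\le H_k(L)+12k$.*

*Proof of Proposition 2.* The vector $(s_1,\dots,s_k)$ is a positive recurrent Markov chain, and $s_k=N$ has moments of all orders. Hence any function of polynomial growth has zero mean drift in steady state. All expectations below are stationary. Let $J$ be the zone to which an arrival would be sent in the current state.

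The drift of $s_j^2$ gives $\mathbb E[(2s_j+1)I\{J\le j\}]=\mu\,\mathbb E(2s_j-1)^+\ge\mathbb E[2s_j-1]$. Therefore
$$
\mathbb E[(2s_j+1)I\{J>j\}]\le2.\tag{4}
$$

Fix $j\ge2$ and define
$$
g(v,s)=\int_v^\infty\big(r_j(s)-r_{j-1}(w)\big)^+dw .
$$
Direct integration gives $g(0,s)=s$, and $g(v,s)=0$ for $v\ge m_j(s)$. Since $r_j'=1/m_j$, we have $\partial_sg=(1-v/m_j(s))^+$. Thus $g$ is convex in $s$, with slope in $[0,1]$. For integers $0\le u\le s$ put
$$
V(u,s)=\sum_{v=1}^ug(v,s),\qquad \Delta(u,s)=g(u,s)+\sum_{v=1}^{u-1}\big[g(v,s)-g(v,s-1)\big].
$$
Then $\Delta(u,s)=V(u,s)-V(u-1,s-1)$ for $u\ge1$, while $\Delta(0,s)=s$. Also
$$
0\le\Delta(u,s)\le g(u,s)+(u-1)^+\le2s .\tag{5}
$$
Because $g$ is convex and nondecreasing in $s$,
$$
\Delta(u,s)-\Delta(u+1,s+1)\le g(u,s)-g(u+1,s)\le\big(r_j(s)-r_{j-1}(u)\big)^+.\tag{6}
$$

Now let $(u,s)=(s_{j-1},s_j)$. An arrival raises $V(u,s)$ by $\Delta(u+1,s+1)$ if $J<j$, and it never lowers $V$. A service epoch changes $V$ by $-\Delta(u,s)+sI\{u=0\}$. Zero mean drift therefore implies
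$$
\begin{aligned}
\mu\,\mathbb E[sI\{u=0\}]\le{}&\mathbb E[\Delta(u,s)-\Delta(u+1,s+1)]+(\mu-1)\,\mathbb E\Delta(u,s)\\
&+\mathbb E[\Delta(u+1,s+1)I\{J\ge j\}].
\end{aligned}
$$
By (6) and admissibility, the first term is at most $\mathbb E[r_j(s_j)-r_{j-1}(s_{j-1})]$. By (5), the second is at most $2(\mu-1)\nu=2$.

For the third term, suppose first that $J=j$. Zone $j$ is then available and zone $j-1$ is not, so $u+1>m_j(s+1)$. Hence (5) gives $\Delta(u+1,s+1)\le s_{j-1}$. If $J>j$, then (5) gives $\Delta(u+1,s+1)\le2s_j+1$. By (4), applied to $j-1$ and to $j$, the third term is at most $3$. We conclude that
$$
\mu\,\mathbb E[s_jI\{s_{j-1}=0\}]\le\mathbb E[r_j(s_j)-r_{j-1}(s_{j-1})]+5.\tag{7}
$$

Count each pair that shares zone $j\ge2$ when its first member departs. Departures from zone $j$ occur only when $s_{j-1}=0$, so the left side of (7) bounds the rate of such pairs.

Count each pair in zone 1 when its second member arrives. That member leaves no later than the first time at which subsequent service epochs outnumber subsequent arrivals. The wait until that time is distributed as $B$ and is independent of the past. Since Poisson arrivals see time averages, zone 1 contributes at rate at most $\kappa\,\mathbb Es_1=\mathbb Er_1(s_1)$ to the sum of the $F(W_{ij})$.

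The sum over zones telescopes to $R_0^{\mathsf{sys}}/2\le\mathbb Er_k(N)+5(k-1)$. Now apply (3). $\square$

### 4.2. Bounding $R_0^{\mathsf{sys}}$ for an arbitrary policy

Zone occupancies do not capture the cost of a general policy, because reuniting customers who have already met may cost almost nothing. We therefore keep track of who has met whom.

A *configuration* divides the $N$ customers present into $y$ *fresh* customers and $N-y$ *settled* ones. It also includes a graph $G$ on the settled customers whose independence number is at most $k$. Let $\omega_i(G)$ be the largest number of vertices in an induced subgraph with independence number at most $i$. Thus $\omega_0(G)=0$ and $\omega_k(G)=N-y$. Put $z_j=1+N-\omega_{k-j}(G)$, so that
$$
y+1=z_0\le z_1\le\dots\le z_k=N+1 .
$$
Write $z=(z_1,\dots,z_k)$ and $\mathbf 1=(1,\dots,1)$. These quantities take the place of the cumulative occupancies of Section 4.1.

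Arrivals are fresh, so an arrival takes $(y,z)$ to $(y+1,z+\mathbf 1)$. A departing customer is deleted together with its edges. Neither a departure, nor settling a customer, nor adding an edge can raise any $z_j$.

**Proposition 3.** *Let $\alpha>0$ and $\kappa=1-\mathbb Ee^{-\alpha B}$. Suppose that $\kappa\nu\ge1$ and $0<\kappa_0\le\kappa$, and put $a(z)=\min_{1\le j\le k}4^{1-j}z_j$. There is a function $\Psi(y,z)$ of at most quadratic growth, defined for integers $y\ge-1$ and $z\in[0,\infty)^k$, with the following properties.*

*(a) On $y\ge0$, the function $\Psi$ is bounded below and nondecreasing in $z$, and $\Psi(y,z)\le\Psi(0,z)+y\,a(z)$.*

*(b) If a service epoch takes a configuration from $(y,z)$ to $(y',z')$ and deletes $d$ edges, then*
$$
\Psi(y',z')\le\Psi(y-1,z-\mathbf 1)+d+3.
$$

*(c) For $y\ge0$ and $z\ge\mathbf 1$,*
$$
\begin{aligned}
&\Psi(y+1,z+\mathbf 1)+\mu\Psi(y-1,z-\mathbf 1)+\alpha\Psi(0,z)-(1+\mu+\alpha)\Psi(y,z)\\
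&\qquad\le-\big(k!\,\kappa_0(z_k-1)\big)^{1/k}-(\kappa-\kappa_0)\,a(z)+7k+3 .
\end{aligned}
$$

We construct $\Psi$ in Appendix A.

*Proof of Theorem 1.* The upper bound is Proposition 2. For the lower bound, consider the exponential model. We may assume $L\ge1$, since otherwise $H_k(L)\le2k$.

Fix a policy. Introduce an independent Poisson process of *snapshots*, with rate $\alpha$, which the policy does not observe. At a snapshot, every customer present becomes settled, and any two customers in the same zone are joined by an edge if they are not joined already. The graph is always covered by $k$ cliques, so this defines a configuration at every time.

Given the customers' trajectories, $i$ and $j$ are joined at some time with probability $1-e^{-\alpha W_{ij}}=F(W_{ij})$. If $K(t)$ is the number of edges deleted by time $t$, it follows that
$$
R_0^{\mathsf{sys}}\ge2\liminf_{t\to\infty}\mathbb EK(t)/t .
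$$

Take $\kappa_0=\kappa$ in Proposition 3, and let $\Psi_t$ be the value of $\Psi$ at time $t$. The process $\Psi_t-K(t)$ changes only at arrivals, service epochs, and snapshots. By (a) and (b), its jumps at these events are at most
$$
\Psi(y+1,z+\mathbf 1)-\Psi(y,z),\qquad \Psi(y-1,z-\mathbf 1)-\Psi(y,z)+3,\qquad \Psi(0,z)-\Psi(y,z),
$$
respectively. These bounds depend only on the state before the jump, and the events have rates $1$, $\mu\le2$, and $\alpha$. The compensation formula for Poisson processes and (c) give
$$
\mathbb E\Psi_t-\Psi_0-\mathbb EK(t)\le\int_0^t\Big(7k+9-\mathbb E\big(k!\,\kappa N(s)\big)^{1/k}\Big)ds.\tag{8}
$$
The process $\Psi_t$ is bounded below, and $N(s)$ converges in distribution to $N$. Fatou's lemma and (3) therefore yield
$$
R_0^{\mathsf{sys}}\ge H_k(L)-16k-18\ge H_k(L)-34k .
$$
The risk in the contact model is at least the risk in every exponential model. Letting $\alpha\to\infty$ gives $\kappa\to1$ and proves the remaining case. $\square$

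## 5. Interventions

Once $k$ is of order $\log L$, the error in Theorem 1 is comparable to its main term. We treat larger $k$ with a simpler intervention, which gives each zone a fixed occupancy limit.

### 5.1. Intervention 1: Limiting the occupancy of individual zones

Give zones $1,\dots,n$, where $n<k$, limits $w_1,\dots,w_n\ge1$, and leave zone $n+1$ unlimited. Send each arrival to the first zone with space, and serve the first nonempty zone. Put $M_0=0$, $M_j=w_1+\dots+w_j$, and $P_M=1/\sum_{i=0}^M\mu^i$.

**Proposition 4.** *Under this policy, new pairs form in zone $j\le n$ at a rate of at most*
$$
\sqrt\mu\,(w_j-1)\Big(\frac1{M_{j-1}+1}-\frac1{M_j+1}\Big),
$$
*and in zone $n+1$ at a rate of at most $\nu P_{M_n}\le\nu/(M_n+1)$.*

*Proof of Proposition 4.* The population of the first $j$ zones is an M/M/1/$M_j$ queue, whose blocking probability is $P_{M_j}$. Zone $j$ therefore receives arrivals at rate $P_{M_{j-1}}-P_{M_j}$, and each finds at most $w_j-1$ others there. The inequality of arithmetic and geometric means gives $1/P_M\ge(M+1)\mu^{M/2}$. Hence
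$$
P_{M-1}-P_M=\mu^MP_{M-1}P_M\le\frac{\sqrt\mu}{M(M+1)} .
$$
Summing over $M_{j-1}<M\le M_j$ proves the first claim.

Let $M=M_n$, and consider the arrivals that enter the last zone and find exactly $i$ customers there. Just after such an arrival, $N(t)=i+M+1$. Before the next one, the last zone must fall from $i+1$ to $i$ customers. This happens only when the other zones are empty, and it leaves $N(t)=i$.

The rate of these arrivals is thus at most the rate of excursions of $N(t)$ above $i$ that reach $i+M+1$. By the gambler's ruin formula, that rate is $\mathbb P(N=i)P_M$. Multiply by $i$ and sum over $i$. $\square$

For example, with two zones and a limit $M$ on the first, the risk in the contact model is at most
$$
2\Big(\sum_{i<M}i\rho^i\Big/\sum_{i\le M}\rho^i+\nu P_M\Big).
$$
The resulting gains are already large at moderate occupancies.

| Load | One zone | Two zones, FCFS, random placement | Two zones, limit $M$ |
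|---|---|---|---|
| $0.95$ | $38$ | $19$ | at most $8.8$ ($M=5$) |
| $0.99$ | $198$ | $99$ | at most $24.2$ ($M=13$) |

### 5.2. Intervention 2: Increasing the number of zones

Define
$$
\Lambda_k(L)=\begin{cases}kL^{1/k},&k\le\log L,\\ (\log L)^2/k,&k>\log L.\end{cases}
$$

**Theorem 2.** *There are absolute positive constants $L_0,C_1,C_2$ such that, in the exponential model,*
$$
C_1\Lambda_k(L)\le R_k^*\le C_2\Lambda_k(L)\qquad\text{whenever }L\ge L_0\text{ and }1\le k\le\sqrt L .
$$

*Proof of Theorem 2.* All constants in this proof are absolute, and $L$ is large.

*A lower bound for all $k\le\sqrt L$.* The busy period has density $\sqrt\mu\,x^{-1}e^{-(1+\mu)x}I_1(2\sqrt\mu\,x)$, where $I_1$ is the modified Bessel function (Kleinrock 1975). The function $\sqrt v\,e^{-v}I_1(v)$ is bounded away from zero on $v\ge2$, and $(\sqrt\mu-1)^2\le1/(4\nu^2)$. So the density is at least a constant times $x^{-3/2}$ on $[1,\nu^2]$.

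Let $\delta\ge L^{-1/2}$ and $x\ge\nu^2/L$. Then $\delta^2x\ge1$, and (2) gives $\alpha x\ge\kappa^2\nu^2/L\ge1$. The function in Proposition 1 therefore satisfies
$$
\phi(x)\ge2\delta\sqrt{xF(x)}-F(x)\ge\delta\sqrt{xF(x)}\ge\delta\sqrt{x/2}.
$$
Integrating over $[\nu^2/L,\nu^2]$ gives a constant $C_0>0$ such that
$$
\mathbb E\phi(B)\ge C_0\,\delta\log L\qquad(\delta\ge L^{-1/2}).\tag{9}
$$
The choice $\delta=C_0\log L/(2k)$ is allowed for large $L$. Proposition 1 then yields
$$
R_k^*\ge C_0^2(\log L)^2/(4k).\tag{10}
$$

*The range $k\le\log L$.* Here (10) gives $k=O(R_k^*)$, so Theorem 1 implies $H_k(L)\le R_k^*+34k=O(R_k^*)$. Since $H_k(L)$ has order $kL^{1/k}$, both bounds follow from Theorem 1.

*The upper bound for $k>\log L$.* Put $n=\lfloor k/2\rfloor$ and $q=L^{2/(n-1)}$. Then $\log q\le8\log L/k\le8$, so $q-1=O(\log L/k)$.

Give each of the first $n$ zones the limit $w=\lceil1/(\kappa n)\rceil$, so that $M_n\ge1/\kappa$. Add zones with $M_j+1=\lceil q(M_{j-1}+1)\rceil$ until $M_j+1\ge\nu L$. Since $\nu L=L^2/\kappa$, this takes at most $n-1$ further zones. Finish with one unlimited zone, for a total of at most $k$.

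If $w=1$, no pairs form in the first $n$ zones. Otherwise $\kappa<1/n\le1/2$. By $F(x)\le\alpha x$ and (2), these zones contribute at most $\alpha n\binom w2\le4/n$ to $R_0^{\mathsf{sys}}/2$.

Each added limited zone has $w_j-1\le(q-1)(M_{j-1}+1)$. By Proposition 4 and the inequality $1-1/x\le\log x$, it contributes at most
$$
\sqrt2\,(q-1)\log\frac{M_j+1}{M_{j-1}+1}.
$$
These terms sum to at most $\sqrt2\,(q-1)\log(2qL^2)=O((\log L)^2/k)$. The unlimited zone contributes at most $1/L\le1/k$. $\square$

## 6. Model Modifications and Concluding Remarks

### 6.1. General transmission thresholds

Kang et al. caution that the benefit of serving newcomers first may depend on the threshold being memoryless. The orders of growth found above hold without that assumption. They apply, for example, to a rule that counts only overlaps of at least fifteen minutes.

**Theorem 3.** *Let $F(\tau)>0$ for some $\tau\ge1$. There are positive constants $\nu_0$ and $C_3$, depending only on $\tau$ and $F(\tau)$, and an absolute constant $C_4$, such that*
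$$
C_3\Lambda_k(\nu)\le R_k^*\le C_4\Lambda_k(\nu)\qquad\text{whenever }\nu\ge\nu_0\text{ and }1\le k\le\sqrt\nu .
$$
*The upper bound is attained by a policy that does not depend on $F$. Consequently, for fixed $F$ and any fixed target $R>0$, the least $k$ with $R_k^*\le R$ is $\Theta\big(\log^2\frac1{1-\rho}\big)$ as $\rho\to1$.*

*Proof of Theorem 3.* It suffices to prove the upper bound in the contact model, where $\kappa=1$ and $L=\nu$. For $k\le\log\nu$, use Proposition 2. For $k>\log\nu$, use the construction in the proof of Theorem 2. It now has $w=1$, and the rest of its analysis uses only $F\le1$.

The lower bound is proved in Appendix B. The last assertion follows because $\Lambda_k(\nu)\ge\log\nu$ for $k\le\log\nu$, while $\Lambda_k(\nu)=(\log\nu)^2/k$ for larger $k$. $\square$

### 6.2. Several servers without preemption

Consider an M/M/$c$ queue with arrival rate $1$ and load $\rho$, operated without preemption or idling. Waiting customers are kept in $k$ zones, and customers in service share a separate area. Let $R^*_{k,c}$ be the minimum risk, and let $C(c,\rho)$ be the Erlang-C probability of waiting.

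**Corollary 2.** *For every $F$,*
$$
C(c,\rho)R_k^*\le R^*_{k,c}\le C(c,\rho)R_k^*+2(c-1),
$$
*where $R_k^*$ is the M/M/1 minimum at the same load. In particular, in the exponential model with $c$, $k$ and $\alpha$ fixed, $R^*_{k,c}\sim H_k(L)$ as $\rho\to1$.*

*Proof of Corollary 2.* Delete the time intervals during which some server is free, together with the arrivals that go directly into service. The waiting zones are empty during these intervals. On the remaining time axis, the waiting customers follow exactly the model of Section 3, with a departure meaning entry into service. Information from the deleted intervals amounts to independent randomization, so the policies of the two models correspond.

The remaining axis covers a long-run fraction $C(c,\rho)$ of time, and the time change multiplies the risk from waiting by this factor. This holds for nonregenerative policies too. Indeed, an arrival adds to the sum of the $F(W_{ij})$ at most the number of customers it finds waiting. These numbers do not depend on the policy, and their time average converges in $L^1$.

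Finally, a customer entering service finds at most $c-1$ others in the service area. That area therefore adds between $0$ and $2(c-1)$ to the risk. The last claim follows from Theorem 1 and $C(c,\rho)\to1$. $\square$

### 6.3. Concluding remarks

In the Markovian facilities studied here, a few partitions combined with a suitable service order replace the linear growth of transmission risk by a $k$-th root. The policies admit every customer and leave the queue length process unchanged. The versions designed for the contact model bound the number of encounters, so their guarantees survive if partitions raise the transmission rate within a zone.

The gain has a cost in fairness. For fixed $k$ and $\alpha$, Corollary 1 shows that a regenerative policy with risk $O(\nu^{1/k})$ must have $\mathbb E[T^2]$ of order at least $\nu^{3-1/k}$, compared with $2\nu^2$ under FCFS.

Our results assume that zones are perfectly isolated, that at least one zone has unlimited capacity, and that service requirements are exponential and unknown. Leakage between zones and general or known service requirements remain open.

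## References

Alon N, Spencer JH (2016) *The Probabilistic Method*, 4th ed. (Wiley).

Bentley JL, Saxe JB (1980) Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms* 1(4):301–358.

Coffman EG, Kadota TT, Shepp LA (1985) A stochastic model of fragmentation in dynamic storage allocation. *SIAM Journal on Computing* 14(2):416–425.

Greene C, Kleitman DJ (1976) The structure of Sperner $k$-families. *Journal of Combinatorial Theory A* 20(1):41–68.

Hassin R, Meilijson I, Perlman Y (2023) Queueing with negative network effects. *Manufacturing & Service Operations Management* 25(5).

Kang K, Doroudi S, Delasay M, Wickeham A (2021) A queueing-theoretic framework for evaluating transmission risks in service facilities during a pandemic. arXiv:2103.13441. Journal version in *Production and Operations Management* (2023).

Kleinrock L (1975) *Queueing Systems, Volume I: Theory* (Wiley).

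Ko YM, Pender J, Xu J (2023) The number of overlapping customers in Erlang-A queues: An asymptotic approach. arXiv:2308.04684.

Mathieu C, Rajaraman R, Young NE, Yousefi A (2021) Competitive data-structure dynamization. arXiv:2011.02615.

Newman L, Pender J (2026) When lines become contagious: Analyzing the spread of infection in the M/M/1 queue. arXiv:2610.09019.

Palomo S, Pender J (2021) Measuring the overlap with other customers in the single server queue. *Proceedings of the Winter Simulation Conference*.

Palomo S, Pender J (2023) The maximum overlap time in the M/M/1 queue. arXiv:2311.04387.

Perlman Y, Yechiali U (2020) Reducing risk of infection: The COVID-19 queueing game. *Safety Science* 132:104987.

Vasicek OA (1977) An inequality for the variance of waiting time under a general queuing discipline. *Operations Research* 25(5):879–884.

Xu J, Ko YM, Kong M, Pender J (2023) Queueing management for reducing the overlaps of customers in service systems. Working paper.

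Ying F, O'Clery N (2020) Modelling COVID-19 transmission in supermarkets using an agent-based model. arXiv:2010.07868.

## Appendix A. Proof of Proposition 3

**Construction.** Define polynomials on $[0,\infty)$ by
$$
S_1(r)=\frac r{\kappa_0},\qquad S_j(r)=4S_{j-1}(r)+\int_0^rS_{j-1}(x)\,dx .
$$
Each is convex, vanishes at $0$, and has a positive derivative. Its inverse $b_j$ is therefore smooth, increasing, and concave. Expanding the recursion and using $\binom{k-1}i\le k^i/i!$ gives
$$
S_k(r)=\frac1{\kappa_0}\sum_{i=0}^{k-1}\binom{k-1}i\frac{4^i\,r^{k-i}}{(k-i)!}\le\frac{(r+4k)^k}{\kappa_0\,k!}.
$$
Hence
$$
b_k(s)\ge(k!\,\kappa_0s)^{1/k}-4k.\tag{11}
$$

For $j\ge2$ and $u,s\ge0$, let
$$
\Phi_j(u,s)=\int_0^u\!\int_v^\infty\big(b_j(s)-b_{j-1}(x)\big)^+dx\,dv,\qquad m(s)=S_{j-1}(b_j(s)).
$$
The inner integral vanishes for $v\ge m(s)$. At $v=0$ it equals $\int_0^{b_j(s)}S_{j-1}(r)\,dr=s-4m(s)$. Thus $m(s)\le s/4$, and differentiating gives $b_j'm+4m'=1$. In particular $b_j'm\le1$ and $m'\le1/4$. Also
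$$
\partial_s\Phi_j=b_j'(s)\int_0^u(m(s)-v)^+dv .
$$
It follows that $\Phi_j$ is twice continuously differentiable, with
$$
0\le\partial_u\Phi_j\le(s-4u)^+,\qquad0\le\partial_s\Phi_j\le u,\tag{12}
$$
$$
\partial_u^2\Phi_j=-\big(b_j(s)-b_{j-1}(u)\big)^+,\qquad0\le\partial_u\partial_s\Phi_j\le1,\qquad\partial_s^2\Phi_j\le b_j'm'm\le\tfrac14.\tag{13}
$$
The last bound uses $b_j''\le0$.

For $z\in[0,\infty)^k$ define $\hat z_k=z_k$ and $\hat z_{j-1}=\min(z_{j-1},\hat z_j/4)$ for $j=k,\dots,2$. Then $\hat z_j=\min_{i\ge j}4^{j-i}z_i$, and $\hat z_1=a(z)$. Put
$$
U(z)=\sum_{j=2}^k\Phi_j(\hat z_{j-1},\hat z_j),\qquad h(y)=\frac{\beta(1-\beta^y)}\kappa,\qquad\bar h(y)=\sum_{v=1}^yv\beta^v,
$$
where $\bar h(-1)=\bar h(0)=0$. For $y\ge0$ we have $h(y)-h(y-1)=\beta^y$ and $\bar h(y)-\bar h(y-1)=y\beta^y$. Finally, define
$$
\Psi(y,z)=\hat z_1h(y)-\bar h(y)+U(z).
$$

**Property (a).** By (12), $U$ is nonnegative, nondecreasing, and of at most quadratic growth. The function $\bar h$ is nonnegative and bounded, and $0\le h(y)\le y$ for $y\ge0$. These facts give (a) and the growth bound.

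**Property (b).** If the facility is empty, then $(y',z')=(y,z)=(0,\mathbf 1)$. The claim holds because $\Psi(-1,0)=0$ and $U(\mathbf 1)\le\sum_{j\ge2}\hat z_{j-1}\hat z_j<1$. If a fresh customer departs, then $(y',z')=(y-1,z-\mathbf 1)$ and there is nothing to prove.

Suppose that a settled customer $v$ of degree $d$ departs. Then $y'=y$ and $z_j'=z_j-1+\varepsilon_j$, where
$$
\varepsilon_j=\omega_{k-j}(G)-\omega_{k-j}(G-v)\in\{0,1\},\qquad\varepsilon_0=1,\quad\varepsilon_k=0 .
$$
We claim that for $1\le j\le k$,
$$
\varepsilon_{j-1}=1\quad\text{implies}\quad z_j-z_{j-1}\le d+1.\tag{14}
$$
Let $i=k-j+1$, and take a largest induced subgraph with independence number at most $i$. If $\varepsilon_{j-1}=1$, it contains $v$. Deleting $v$ and its neighbors from it leaves a subgraph with independence number at most $i-1$. Thus $\omega_i(G)-(d+1)\le\omega_{i-1}(G)$, which is (14).

Let $w=\widehat{z-\mathbf 1}$ and $w'=\widehat{z'}$. Then $w\le w'\le w+\mathbf 1$ and $w_k'=w_k$. The difference $\Psi(y,z')-\Psi(y-1,z-\mathbf 1)$ equals
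$$
(w_1-y)\beta^y+(w_1'-w_1)h(y)+\sum_{j=2}^k\big[\Phi_j(w'_{j-1},w'_j)-\Phi_j(w_{j-1},w_j)\big].\tag{15}
$$
If $w'=w$, this is at most $(w_1-y)^+\le z_1-z_0\le d+1$, by (14).

Otherwise let $i\in\{2,\dots,k\}$ be the largest index with $w'_{i-1}>w_{i-1}$. Put $u=w_{i-1}$ and $s=w_i=w_i'$. Since $u<w'_{i-1}\le s/4$, we must have $u=z_{i-1}-1\ge y$ and $\varepsilon_{i-1}=1$. As $s\le z_i-1$, (14) gives $s-u\le d+1$. We bound the parts of (15) as follows.

- The summands with $j>i$ vanish.
- The summand with $j=i$ is at most $s-4u$, by (12).
- A summand with $2\le j<i$ is at most $w_j'$. Indeed, on the segment joining the two arguments, the first coordinate is at most a quarter of the second. There (12) gives $\partial_u\Phi_j+\partial_s\Phi_j\le w_j'$.
- The first two terms total at most $w_1'+y\le w_1'+u$.

Since $\sum_{j<i}w_j'\le\frac43(u+1)$, the whole of (15) is at most
$$
s-4u+u+\tfrac43(u+1)\le s-u+\tfrac43\le d+3 .
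$$

**Property (c).** For $t\in[-1,1]$, let $u_j(t)$ be the $j$-th coordinate of $\widehat{z+t\mathbf 1}$. It is concave and piecewise linear, with slopes in $(0,1]$. The function $f_j(t)=\Phi_j(u_{j-1}(t),u_j(t))$ is continuous and piecewise twice continuously differentiable. By (12), its derivative can only jump downward.

Divide $[-1,1]$ into finitely many intervals on which all the $u_i$ are linear and one of the following alternatives holds throughout.

- We have $u_{j-1}(t)=z_{j-1}+t$, so that $u_{j-1}'=1$.
- We have $u_{j-1}=u_j/4\ge m(u_j)$, so that $b_{j-1}(u_{j-1})\ge b_j(u_j)$.

In either case (13) gives $f_j''\le b_{j-1}(u_{j-1})-b_j(u_j)+3$. Sum over $j$ and integrate against $1-|t|$. We have $b_1(u)=\kappa_0u$ and $u_k(t)\ge z_k-1$, and Jensen's inequality applies to the concave function $u_1$. Hence
$$
U(z+\mathbf 1)-2U(z)+U(z-\mathbf 1)\le\kappa_0a(z)-b_k(z_k-1)+3(k-1).\tag{16}
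$$
Since $\mu>1$ and $U$ is nondecreasing, the contribution of $U$ to the left side of (c) is at most the left side of (16).

For the remaining terms, write $\mathcal Af(y)=f(y+1)+\mu f(y-1)-(1+\mu+\alpha)f(y)$. Using (1), (2), and the identity $\kappa\bar h(y)=h(y)-y\beta^{y+1}$, we find for $y\ge0$ that
$$
\mathcal Ah(y)=-\gamma\le-\kappa,\qquad\mathcal A\bar h(y)=\beta^{y+1}-\frac\gamma\kappa(1-\beta^y)\ge-2 .
$$
Put $a=a(z)$ and $a_\pm=a(z\pm\mathbf 1)$. By concavity, $0\le a_+-a\le a-a_-\le1$. Therefore
$$
(a_+-a)h(y+1)-\mu(a-a_-)h(y-1)\le\mu\big(h(y+1)-h(y-1)\big)\le4 .
$$
The contribution of $\hat z_1h(y)-\bar h(y)$ to the left side of (c) is the left side of this inequality plus $a\,\mathcal Ah(y)-\mathcal A\bar h(y)$. It is thus at most $6-\kappa a$. Adding (16) and applying (11) proves (c). $\square$

## Appendix B. The lower bound in Theorem 3

Call two customers *close* once their accumulated overlap reaches $\tau$. Fix a policy, and let $R^\tau$ be its risk when $F$ is replaced by $I\{x\ge\tau\}$. Since $R_0^{\mathsf{sys}}\ge F(\tau)R^\tau$, it suffices to bound $R^\tau$. Throughout, $\nu$ is large in terms of $\tau$.

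**A bound for all $k\le\sqrt\nu$.** Put $\sigma=2k\tau$. Among any $2k$ customers present, at least $k$ pairs share a zone. Suppose that all $2k$ have been present for the last $\sigma$ time units. Their pairwise overlaps then total at least $k\sigma\ge\binom{2k}2\tau$, so two of them are close. Hence the graph of close pairs among the present customers of age at least $\sigma$ has independence number less than $2k$.

The Caro–Wei inequality states that the independence number of a graph is at least $\sum_v1/(1+\deg v)$ (see Alon and Spencer 2016). Let $\ell_i-1$ be the number of customers ever close to $i$. Applying the inequality at each time and integrating gives
$$
\sum_{i\in\mathcal C(t)}\frac{(T_i-\sigma)^+}{\ell_i}\le2kt,\qquad\text{and so}\qquad\mathbb E\sum_{i\in\mathcal C(t)}\frac{T_i}{\ell_i}\le(2k+\sigma)t\le4k\tau t .
$$
As in Proposition 1, it follows that $R^\tau+4k\tau\delta^2\ge\mathbb E\phi(B)$, now with $\phi(x)=\inf_{\ell\ge1}\{\ell-1+\delta^2x/\ell\}$.

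This function satisfies $\phi(x)\ge\delta\sqrt x$ when $\delta^2x\ge1$. Integrating over $[\nu,\nu^2]$ shows that (9) holds with $\nu$ in place of $L$. The choice $\delta=C_0\log\nu/(8k\tau)\ge\nu^{-1/2}$ gives
$$
R^\tau\ge\frac{C_0^2(\log\nu)^2}{16k\tau}.\tag{17}
$$
This settles the range $k>\log\nu$.

**The range $k\le\log\nu$.** Now put $\sigma=k^2\tau\ge\binom{k+1}2\tau$. Among any $k+1$ customers present, two share a zone. So among any $k+1$ present customers of age at least $\sigma$, two are close.

Choose an auxiliary rate $\alpha$ for which $\kappa:=1-\mathbb Ee^{-\alpha B}$ equals $1/(8\sigma)$. For large $\nu$ we have $\kappa\nu\ge1$, so (2) gives
$$
\alpha\sigma\le\kappa/2,\qquad\alpha(\sigma+\sigma^2)\le1 .
$$
Take $\kappa_0=\kappa/2$ in Proposition 3, and introduce independent snapshots at rate $\alpha$. At a snapshot, settle the customers of age at least $\sigma$, and join all close pairs of settled customers. This again defines a configuration at every time, and $R^\tau\ge2\liminf_t\mathbb EK(t)/t$.

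Let $a_t=a(z(t))$, and let $X_t$ be the number of arrivals in $((t-\sigma)^+,t]$. A snapshot at time $t$ leaves at most $X_t$ fresh customers. By (a), the bound on its jump exceeds the one used in the proof of Theorem 1 by at most $a_{t-}X_t$. The integrand in (8) is therefore replaced by
$$
7k+9-\mathbb E\big(k!\,\kappa_0N(s)\big)^{1/k}-\frac\kappa2\,\mathbb Ea_s+\alpha\,\mathbb E[a_sX_s].
$$

The process $a_s$ rises only at arrivals, and then by at most one. Thus $a_s\le a_{(s-\sigma)^+}+X_s$. The variable $X_s$ is Poisson with mean at most $\sigma$ and is independent of $a_{(s-\sigma)^+}$. Hence
$$
\alpha\,\mathbb E[a_sX_s]\le\alpha\sigma\,\mathbb Ea_{(s-\sigma)^+}+\alpha(\sigma+\sigma^2)\le\frac\kappa2\,\mathbb Ea_{(s-\sigma)^+}+1 .
$$
Since $a_0\le1$, we also have $\int_0^ta_{(s-\sigma)^+}\,ds\le\sigma+\int_0^ta_s\,ds$. The last two terms of the integrand thus contribute at most $t+1$ to the integral. Arguing as after (8), we obtain
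$$
R^\tau\ge H_k\Big(\frac\nu{16k^2\tau}\Big)-36k .
$$
The first term is at least a positive constant, depending only on $\tau$, times $k\nu^{1/k}$. By (17), $36k$ is at most a constant, depending only on $\tau$, times $R^\tau$. Moving this term to the left side completes the proof. $\square$
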